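# Sequential rejection sampling for coherent quantum messages, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical rejection sampling, a sender inspects shared samples one at a time and accepts or rejects each on the spot. For a quantum message entangled with a reference, a rejection disturbs the message, and the convex-split method uses a joint measurement on all $n$ shared copies instead. We ask whether the joint measurement is needed, for finite-dimensional messages and independent, identical copies. We give an explicit sequential protocol, in which the sender stores only her input between steps, that attains the original convex-split fidelity bound in the stronger form of an operator inequality. With unrestricted memory, the infidelity of the best sequential protocol is at most a universal constant times that of the convex-split state, for every message and every $n$. For a fixed message and shared state, we show that the optimal infidelities are $(V+o(1))/n$ for sequential protocols and $(V/4+o(1))/n$ for joint ones, where $V$ is an explicit Bures $\chi^2$ quantity. As an application, we show that the gate complexity of port-based teleportation from EPR pairs is $\Theta(d^2\log d/\varepsilon)$, for dimension $d$ a power of two and infidelity $\varepsilon\le 1/4$.

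---

Rejection sampling is a basic tool for compressing messages [HJMR10], and it extends to quantum messages whose classical description is known to the sender [JRS05]. Anshu, Devabathini and Jain [ADJ17] considered a message that is part of a pure state shared with a reference. They observed that the usual procedure breaks down there, because a failed test leaves the reference correlated with the rejected copy. Their *convex-split lemma* avoids rejections. It supplies, through Uhlmann's theorem, a single operation on the message and all the shared copies together. The error in the lemma has since been analysed in much greater detail (see e.g. [LY24, CG23, Wil26, LL26]), and the protocols it yields keep this joint operation.

Joint measurements are also used in port-based teleportation [IH08, IH09]. With $n$ maximally entangled ports of dimension $d$, the pretty good measurement is optimal [Led22], and its infidelity is $(d^2-1)/4n$ to leading order [CLM+21]. Efficient circuits were found using representation theory [FTH23, WHS23, GBO23]. Those of [GBO23] use $n^2d^4$ gates up to logarithmic factors. Anshu and Nguyen [AN26] recently gave a simple circuit of polylogarithmic depth and polynomial width.

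In this work we return to the procedure that was set aside in [ADJ17]. Suppose that Alice must accept or reject each copy before she receives the next. Can she still send a coherent message, and how much does she lose? Classical versions of this comparison appear in prophet inequalities [KS77] and in causal sampling [LV18]. We are not aware of an earlier treatment for coherent messages. The quantum rejection sampling of [ORR13] concerns a different problem, in the oracle model.

We show that sequential rejection sampling works if each test is made weakly. For every fixed message that is correlated with its reference, the loss in error as $n\to\infty$ is exactly a factor of four.

### Preliminaries

Alice $(AM)$ and Referee $(R)$ share a pure state $|\Psi\rangle_{RAM}$, and Alice wishes to transfer $M$ to Bob. Any register that Bob holds at the start is counted as part of $R$. All registers are finite dimensional. We write $\rho=\Psi_{RM}$ and fix a state $\sigma_M$ whose support contains that of $\rho_M$. After restricting $R$ and $M$ to the supports of $\rho_R$ and $\sigma$, the state
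$$\omega=\rho_R\otimes\sigma$$
has full rank. Let $S$ be the support of $\Psi_{AM}$, regarded as Alice's input register. Fidelity is $\mathrm F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$, and $\mathrm D_{\max}(\rho\|\omega)$ is the least $k$ with $\rho\le 2^k\omega$.

Alice and Bob share $n$ *ports* $|\sigma\rangle_{L_jM_j}$. Each purifies $\sigma$, with $|L_j|=|M_j|$.

In a *joint protocol*, Alice applies any instrument to $SL_1\ldots L_n$. It produces the register $A$ and an index $J\in[n]$, and Bob outputs $M_J$. If $\Phi_{RAM}$ is the resulting state, the *error* is $1-\langle\Psi|\Phi|\Psi\rangle$. This is the square of the purified distance used in [ADJ17].

A protocol is *sequential* if Alice must decide whether $J=j$ before she receives $L_{j+1}$. If all her tests fail, she names port $n$. It is *memoryless* if, in addition, she carries only the register $S$ and the step number from one step to the next. We write $e_n^{\rm joint}$ and $e_n^{\rm seq}$ for the infima of the error over joint and sequential protocols. Neither quantity limits Alice's memory.

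### Sequential protocols and weak rejection

Let $\rho\le\lambda\omega$. Alice has a test on $SL_j$ that succeeds with probability $1/\lambda$, and on success it places the message in $M_j$ exactly. For teleportation, it is the projection on a Bell state. A failure damages the message with probability also of order $1/\lambda$. By the time a test succeeds, the accumulated damage is therefore of constant size.

Now let Alice make the test with a small strength $c$. The probability of success is of order $c/\lambda$. To first order in $c$, a failure acts on the message through the average of the test over the port, and this average is a multiple of the identity. So the damage is only of order $c^2/\lambda$. Such a separation of orders is familiar from the quantum Zeno effect [MS77] and density matrix exponentiation [LMR14]. Choosing the strengths well gives our first result.

**Theorem 1 (Sequential rejection sampling).** *Let $\rho\le\lambda\,\rho_R\otimes\sigma$. For every $n$, there is an explicit memoryless sequential protocol whose output satisfies*
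$$\Phi_{RAM}\ \ge\ \frac{n}{n+\lambda-1}\,\Psi_{RAM}.$$

The coefficient is exactly the squared fidelity given by the proof of the convex-split lemma in [ADJ17]. A fidelity bound controls the trace distance only through a square root. The operator inequality bounds the trace distance itself by $(\lambda-1)/(n+\lambda-1)$.

### The price of deciding sequentially

We first compare the two kinds of protocol at finite $n$. The convex-split state and its error are
$$\tau_n=\frac1n\sum_{j=1}^n\rho_{RM_j}\otimes\bigotimes_{i\ne j}\sigma_{M_i},\qquad \delta_n=1-\mathrm F^2(\tau_n,\rho_R\otimes\sigma^{\otimes n}).$$
The protocol of [ADJ17] shows that $e_n^{\rm joint}\le\delta_n$.

**Theorem 2 (One-shot comparison).** *For all $\Psi$, $\sigma$ and $n$,*
$$e_n^{\rm seq}\le 96\,\delta_n\qquad\text{and}\qquad 1-e_n^{\rm seq}\ge\frac{n}{2n-1}\,\bigl(1-e_n^{\rm joint}\bigr).$$

Thus every upper bound for convex splitting in purified distance holds for sequential protocols as well, up to a universal constant. Alice may need a large memory to attain the first inequality.

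For large $n$ we determine both errors. Let $H$ be the Hermitian operator on $RM$ that solves
$$\omega H+H\omega=2(\rho-\rho_R\otimes\rho_M),\qquad\text{and set}\qquad V=\mathrm{Tr}(\omega H^2).\tag{1}$$
So $H$ is a symmetric logarithmic derivative [BC94], and $V$ is the Bures $\chi^2$ size of the correlations in $\rho$, measured at $\omega$. It vanishes only when $\rho$ is a product state.

**Theorem 3 (The factor of four).** *Fix $\Psi$ and $\sigma$. As $n\to\infty$,*
$$e_n^{\rm seq}=\frac{V+o(1)}{n},\qquad e_n^{\rm joint}=\frac{V+o(1)}{4n}.$$
*The sequential value is attained by memoryless protocols.*

The factor arises as follows. Let $q_j=\Pr[J=j]$ and $u_j=\Pr[J\ge j]$. Selecting port $j$ correlates it with $R$. Alice cannot signal, so this correlation must be cancelled by errors. A joint protocol spreads the cancellation over all runs, at a cost $Vq_j^2/4$. A sequential protocol can use only the runs that reach port $j$, at a cost $Vq_j^2/4u_j$. The least values of $\sum_j q_j^2$ and $\sum_j q_j^2/u_j$ are asymptotically $1/n$ and $4/n$. Appendix D gives the proof.

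### Application: Message compression and channel simulation

Let $k=\mathrm D_{\max}(\rho\|\omega)$ and $\delta\in(0,1)$. With $n=\lfloor 2^k/\delta\rfloor$, Theorem 1 gives $\Phi\ge(1-\delta)\Psi$. Sending $J$ by superdense coding recovers the compression theorem of [ADJ17] with a memoryless sequential encoder.

The same protocol works on unknown inputs. Given a channel $\mathcal N$, let $\Psi$ be obtained by applying its Stinespring isometry to half of a maximally entangled state. Then $\Phi_{RM}\ge(1-\delta)\Psi_{RM}$ is an inequality between Choi states. Hence an index with at most $2^k/\delta$ values suffices to implement a channel of the form $(1-\delta)\mathcal N+\delta\mathcal N'$, where $\mathcal N'$ is a channel. Its diamond distance from $\mathcal N$ is at most $2\delta$.

### Application: Port-based teleportation

Let $A$ be trivial, and let $\Psi$ and the ports be maximally entangled states $\Phi^+$ of dimension $d\ge2$. The error is then the entanglement infidelity, and $\lambda=d^2$, $V=d^2-1$. At step $j$, the protocol of Theorem 1 applies the following Kraus operators to the input and $L_j$:
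$$\text{accept: }\sqrt{2c_j-c_j^2}\;\Phi^+,\qquad \text{reject: } I-c_j\Phi^+,\qquad c_j=\frac{d^2}{d^2+n-j}.\tag{2}$$

By a *circuit* we mean a fixed sequence of arbitrary one- and two-qubit gates and one-qubit measurements, with $J$ a function of the outcomes. Its size is the number of these operations.

**Theorem 4.** *Consider port-based teleportation with maximally entangled ports.*

1. *Protocol (2) has error at most $(d^2-1)/(n+d^2-1)$.*
2. *Every sequential protocol with error at most $\varepsilon$ needs $n\ge(1-O(\varepsilon^{1/4}))(d^2-1)/\varepsilon$ ports. The implied constant does not depend on $d$.*
3. *Let $d$ be a power of two, let each port consist of $\log d$ EPR pairs, and let $0<\varepsilon\le1/4$. The least size of a circuit for Alice with error at most $\varepsilon$, over any number of ports, is $\Theta(d^2\log d/\varepsilon)$. This is attained with $O(\log d)$ work qubits.*

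Protocol (2) uses $O(n\log d)$ gates. The larger circuits of [GBO23] implement the optimal measurement, so they need about a quarter as many ports at small error. They also cover optimized resource states, to which Theorem 4 does not apply.

### Conclusion

A coherent quantum message can be sent by testing the shared copies one at a time. At leading order, the error is four times that of the best joint measurement, and memory beyond the input register does not reduce it. We have not determined $e^{\rm seq}_n$ exactly at finite $n$, and the constant $96$ is not optimized.

## Appendix A: Preliminaries

For an operator $O$, define the partial averages
$$\mathbb E_R(O)=\mathrm{Tr}_R(\rho_R\,O),\qquad \mathbb E_M(O)=\mathrm{Tr}_M(\sigma_M\,O).$$
These maps are unital and completely positive. Hence $\mathbb E(O)^2\le\mathbb E(O^2)$ for Hermitian $O$, by the Kadison–Schwarz inequality. If $O$ acts on $RM$ or on $SL$, then $O_j$ is its copy on $RM_j$ or $SL_j$. We write $\langle\sigma|O|\sigma\rangle$ for the partial inner product over one port.

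We use Uhlmann's theorem, Sion's minimax theorem and semidefinite programming duality (see [Wat18]), along with the following facts.

**Fact A.1** (Alberti's formula, see [Wat18]). For $\alpha,\beta\ge0$,
$$2\mathrm F(\alpha,\beta)=\inf_{X>0}\ \bigl[\mathrm{Tr}(\alpha X)+\mathrm{Tr}(\beta X^{-1})\bigr].$$

**Fact A.2.** The vector $|\Omega\rangle=|\Psi\rangle_{RS}|\sigma\rangle_{LM}$ has full Schmidt rank on both sides of the cut $SL:RM$. So every vector of $RSLM$ equals $O|\Omega\rangle$ for a unique operator $O$ on $RM$. For any register $A'$, every vector of $RA'M$ equals $K|\Omega\rangle$ for a unique linear map $K:SL\to A'$. The analogous statements hold for $|\Psi\rangle$ and the cut $S:R$.

**Lemma A.3.** *For states $\alpha,\beta$ and Hermitian $Z$,*
$$|\mathrm{Tr}\,(\alpha-\beta)Z|\le\sqrt{1-\mathrm F^2(\alpha,\beta)}\,\Bigl(\sqrt{\mathrm{Tr}\,\alpha Z^2}+\sqrt{\mathrm{Tr}\,\beta Z^2}\Bigr).$$

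*Proof.* Let $P,Q$ project on purifications with overlap $\mathrm F(\alpha,\beta)$. Write $P-Q=P(I-Q)-(I-P)Q$ and apply the Cauchy–Schwarz inequality to each term. ∎

**Lemma A.4.** *The operator in (1) satisfies $\mathbb E_R(H)=0$, $\mathbb E_M(H)=0$ and $\mathrm{Tr}(\rho H)=V$.*

*Proof.* Tracing (1) over $R$ gives $\sigma\,\mathbb E_R(H)+\mathbb E_R(H)\,\sigma=0$. Since $\sigma>0$, this forces $\mathbb E_R(H)=0$. The second claim is symmetric. It follows that $\mathrm{Tr}(\rho H)=\mathrm{Tr}\,(\rho-\rho_R\otimes\rho_M)H=V$. ∎

## Appendix B: Sequential rejection sampling

Let $K:SL\to A$ be defined by $K|\Omega\rangle=|\Psi\rangle_{RAM}$, where $M$ is now Bob's half of the port. Set $T=K^\dagger K$. Since $\Psi$ has full Schmidt rank on $S$, we have $K|\psi\rangle_S|\sigma\rangle_{LM}=|\psi\rangle_{AM}$ for every $|\psi\rangle\in S$. Thus $K$ transfers any input exactly.

**Lemma B.1.** *We have $\langle\sigma|T|\sigma\rangle=I_S$. If $\rho\le\lambda\omega$, then $T\le\lambda I$.*

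*Proof.* For any operator $O$ on $RM$,
$$\langle\Omega|O^\dagger TO|\Omega\rangle=\mathrm{Tr}(\rho\, O^\dagger O)\le\lambda\,\mathrm{Tr}(\omega\, O^\dagger O)=\lambda\|O|\Omega\rangle\|^2 .$$
Fact A.2 gives $T\le\lambda I$. If $O$ acts only on $R$, the left side equals $\|O|\Psi\rangle\|^2$. The vectors $O|\Psi\rangle$ exhaust $RS$, which gives the first claim. ∎

*Proof of Theorem 1.* Let $E=T/\lambda$, so that $0\le E\le I$, and let $c_j=\lambda/(\lambda+n-j)$. Step $j$ of the protocol is as follows.

1. Alice measures $SL_j$ with the three Kraus operators
$$\sqrt{(2c_j-c_j^2)/\lambda}\;K,\qquad I-c_jE,\qquad c_j\sqrt{E-E^2}.$$
2. On the first outcome she accepts.
3. On either other outcome she discards $L_j$ and keeps $S$. If $j=n$, she names port $n$ and prepares $A$ arbitrarily.

The measurement is valid because $(2c-c^2)E+(I-cE)^2+c^2(E-E^2)=I$.

Trace out each rejected port in an orthonormal basis containing $|\sigma\rangle$. This writes $\Phi$ as a sum of positive terms. By Lemma B.1, one Kraus operator of the rejection at step $i$ is the scalar
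$$\langle\sigma|(I-c_iE)|\sigma\rangle=\frac{\lambda+n-i-1}{\lambda+n-i}\,I_S .$$
Keep only the terms in which this operator occurs at steps $1,\ldots,j-1$ and Alice accepts at step $j$. Such a term equals $\Psi$ times
$$\Bigl(\frac{\lambda+n-j}{\lambda+n-1}\Bigr)^2\cdot\frac{2c_j-c_j^2}{\lambda}=\frac{\lambda+2(n-j)}{(\lambda+n-1)^2}.$$
The sum of these weights over $j\in[n]$ is $n/(\lambda+n-1)$. ∎

## Appendix C: One-shot comparison

For real $m>0$, define
$$\Gamma_m=\max_{-I\le O\le I}\ \bigl[\mathrm{Tr}\,(\rho-\omega)O-m\,\mathrm{Tr}(\omega O^2)\bigr].$$
Replacing $O$ by $(m/n)O$ shows that
$$\Gamma_m\le(n/m)\,\Gamma_n\qquad\text{for } m\le n.\tag{3}$$
On $RM_1\ldots M_j$, let $\omega_j=\rho_R\otimes\sigma^{\otimes j}$ and $\rho_j=\rho_{RM_j}\otimes\sigma_{M_1}\otimes\cdots\otimes\sigma_{M_{j-1}}$.

**Lemma C.1.** $\Gamma_n\le6\delta_n$.

*Proof.* Let $O$ be optimal. Put $a=\mathrm{Tr}\,(\rho-\omega)O$ and $v=n\,\mathrm{Tr}(\omega O^2)$, so that $a=\Gamma_n+v$. The operator $\tilde O=O-\mathbb E_M(O)\otimes I$ satisfies
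$$\mathbb E_M(\tilde O)=0,\qquad\|\tilde O\|\le2,\qquad\mathrm{Tr}(\rho\tilde O)=a,\qquad\mathrm{Tr}(\omega\tilde O^2)\le v/n.$$
Insert $\tilde O^2/4$ in the definition of $\Gamma_n$ and use $\tilde O^4\le4\tilde O^2$. This gives $\mathrm{Tr}(\rho\tilde O^2)\le4\Gamma_n+v+v/n$.

Let $Z=\sum_j\tilde O_j$. Then $\mathrm{Tr}\,(\tau_n-\omega_n)Z=a$. The cross terms of $Z^2$ have zero expectation in $\omega_n$ and in each summand of $\tau_n$, because at least one of their two ports is in the independent state $\sigma$. Hence $\mathrm{Tr}(\omega_nZ^2)\le v$ and $\mathrm{Tr}(\tau_nZ^2)\le4\Gamma_n+2v$. By Lemma A.3 and Cauchy–Schwarz,
$$a^2\le\delta_n\bigl(\sqrt v+\sqrt{4\Gamma_n+2v}\bigr)^2\le\tfrac32\,\delta_n\,(2v+4\Gamma_n+2v)=6\delta_n a .$$
So $\Gamma_n\le a\le6\delta_n$. ∎

The next lemma is an operator version of the martingale duality for optimal stopping [Rog02, HK04]. For $Y$ on $RM_1\ldots M_n$, let $Y^{(j)}$ be its average over $M_{j+1},\ldots,M_n$ in the state $\sigma^{\otimes(n-j)}$.

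**Lemma C.2.** *For every probability distribution $q$ on $[n]$,*
$$1-e_n^{\rm seq}\ \ge\ \inf\Bigl\{\sum_jq_j\,\mathrm{Tr}\bigl(\rho_j\,(Y^{(j)})^{-1}\bigr):\ Y>0,\ \mathrm{Tr}(\omega_nY)=1\Bigr\}.$$

*Proof.* Consider operators $\alpha_j\ge0$ on $RM_1\ldots M_j$ such that
$$\sum_j\alpha_j\otimes\sigma^{\otimes(n-j)}=\omega_n.\tag{4}$$
These tuples form a nonempty compact convex set. Each defines a sequential protocol, as follows.

Let $r_j=\sum_{i>j}\mathrm{Tr}_{M_{j+1}\ldots M_i}(\alpha_i)$. Partial traces of (4) give
$$r_0=\rho_R,\qquad r_{j-1}\otimes\sigma=\alpha_j+r_j,\qquad r_n=0.$$
Suppose that on the branch reaching step $j$, Alice holds a purification of $r_{j-1}$. With $L_j$ she holds a purification of $\alpha_j+r_j$. By Uhlmann's theorem she can split it into an accepting branch that purifies $\alpha_j$ and a rejecting branch that purifies $r_j$. On accepting, she applies the Uhlmann isometry towards the purification $|\Psi\rangle_{RAM_j}|\sigma\rangle^{\otimes(j-1)}$ of $\rho_j$. Therefore
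$$1-e_n^{\rm seq}\ge\sum_j\mathrm F^2(\alpha_j,\rho_j)\ge\Bigl(\sum_j\mathrm F(\alpha_j,q_j\rho_j)\Bigr)^2 .$$

By Fact A.1 and Sion's theorem,
$$2\max_\alpha\sum_j\mathrm F(\alpha_j,q_j\rho_j)=\inf_{X_1,\ldots,X_n>0}\Bigl[\max_\alpha\sum_j\mathrm{Tr}(\alpha_jX_j)+\sum_jq_j\mathrm{Tr}(\rho_jX_j^{-1})\Bigr].$$
The inner maximum is a semidefinite program whose dual is strictly feasible. It equals the infimum of $\mathrm{Tr}(\omega_nY)$ over Hermitian $Y$ with $Y^{(j)}\ge X_j$ for all $j$. Any such $Y$ is positive definite and has $X_j^{-1}\ge(Y^{(j)})^{-1}$. By the inequality of arithmetic and geometric means, the right side is at least
$$2\inf_{Y>0}\Bigl(\mathrm{Tr}(\omega_nY)\cdot\sum_jq_j\mathrm{Tr}\bigl(\rho_j(Y^{(j)})^{-1}\bigr)\Bigr)^{1/2}.$$
This expression is invariant under rescaling $Y$, which proves the lemma. ∎

**Lemma C.3.** $e_n^{\rm seq}\le16\,\Gamma_n$.

*Proof.* Fix $Y>0$ with $\mathrm{Tr}(\omega_nY)=1$, and define
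$$Q_j=(I+Y^{(j)})^{-1},\qquad D_j=Q_j-Q_{j-1},\qquad y_j=\mathrm{Tr}(\omega_jQ_j).$$
Then $\|D_j\|\le1$, and Jensen's inequality gives $y_0\ge1/2$. We have
$$D_j^2\le D_j(I+Y^{(j)})D_j=Q_j-2Q_{j-1}+Q_{j-1}(I+Y^{(j)})Q_{j-1}.$$
The last term averages over $M_j$ to $Q_{j-1}$. Hence $\mathrm{Tr}(\omega_jD_j^2)\le y_j-y_{j-1}$.

Let $O$ be the average of $-D_j$ over $M_1,\ldots,M_{j-1}$. It has norm at most one, and $\mathrm{Tr}(\omega O^2)\le y_j-y_{j-1}$ by Kadison–Schwarz. The states $\rho_j$ and $\omega_j$ agree once $M_j$ is traced out. So for any $m>0$,
$$\mathrm{Tr}(\rho_jQ_j)=y_j-\mathrm{Tr}\,(\rho-\omega)O\ \ge\ y_j-m(y_j-y_{j-1})-\Gamma_m.\tag{5}$$

Choose
$$q_j=\frac{2(n+1-j)}{n(n+1)},\qquad u_j=\sum_{i\ge j}q_i,\qquad m_j=\frac{u_j}{q_j}=\frac{n+2-j}{2}\le n .$$
Summation by parts gives $\sum_jq_jy_j=y_0+\sum_ju_j(y_j-y_{j-1})$. Average (5) over $q$, taking $m=m_j$, and apply (3):
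$$\sum_jq_j\mathrm{Tr}(\rho_jQ_j)\ \ge\ y_0-\Gamma_n\sum_j\frac{nq_j}{m_j}\ \ge\ \frac12-4\Gamma_n .$$
Finally, $1/x\ge4/(1+x)-1$ for $x>0$, so $(Y^{(j)})^{-1}\ge4Q_j-I$. Lemma C.2 now gives $1-e_n^{\rm seq}\ge1-16\Gamma_n$. ∎

*Proof of Theorem 2.* The first inequality follows from Lemmas C.1 and C.3.

For the second, let $\Phi$ be the output of a joint protocol. Alice cannot change the state $\omega$ of $RM_j$, so the part of that state in which $J=j$ is at most $\omega$. Summing over $j$ gives $\Phi_{RM}\le n\omega$. Since $\Phi_R=\rho_R$, Alice can locally turn $\Psi$ into a purification of $\Phi$. Apply Theorem 1 to that purification with $\lambda=n$. The resulting sequential protocol has output at least $\frac n{2n-1}\Phi$. ∎

## Appendix D: Optimal errors of sequential and joint protocols

This appendix proves Theorem 3.

### Lower bounds

Set
$$b=\max\bigl\{\|\mathbb E_R(H^2)\|,\ \|\mathbb E_M(H^2)\|,\ \mathrm{Tr}(\rho H^2)-V^2\bigr\},$$
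and note that $V\le b$.

**Lemma D.1.** *A joint protocol with error $\varepsilon$ satisfies*
$$(1-\varepsilon)V\le2\sqrt\varepsilon\,\bigl(\sqrt{nV}+\sqrt b\bigr).\tag{6}$$
*A sequential protocol with error $\varepsilon$ satisfies, for every $\eta>0$,*
$$\Bigl(1-\sqrt\eta-\frac{\varepsilon}{2\sqrt\eta}\Bigr)V\le\sqrt\varepsilon\,\Bigl(\sqrt{(n+1/\eta)\bigl(V+2b\sqrt{\varepsilon/\eta}\bigr)}+\sqrt{b/\eta}\Bigr).\tag{7}$$

*Proof.* Purify Alice's operations, keeping her decisions in a register, and let $\varphi$ be the final vector. Put
$$\Pi=\sum_j|j\rangle\langle j|_J\otimes\Psi_{RAM_j},\qquad g=\Pi\varphi,\qquad f=\varphi-g,$$
so that $\|f\|^2=\varepsilon$. Let $N_i=I$ in the joint case, and let $N_i$ project on $J\ge i$ in the sequential case. Write $u_i=\|N_i\varphi\|^2$ and $q_i=\Pr[J=i]$. For weights $w_i\ge0$, define
$$Z=\sum_iw_iN_iH_i,\qquad W=\sum_iw_i^2u_i,\qquad \ell=\sum_iw_i^2q_i .$$

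In both cases, the marginal of $N_i\varphi$ on $RM_1\ldots M_i$ has $\sigma_{M_i}$ as a tensor factor. In the sequential case this holds because the event $J\ge i$ is decided before Alice receives $L_i$. Since $\mathbb E_M(H)=0$, we get $\langle\varphi|Z|\varphi\rangle=0$. For the same reason, the vectors $N_iH_i\varphi$ are pairwise orthogonal, and
$$\|Z\varphi\|^2=\sum_iw_i^2\,\langle\varphi|N_i\,\mathbb E_M(H^2)|\varphi\rangle.\tag{8}$$

Let $g_j$ be the part of $g$ with $J=j$. In $g_j$, the registers $RAM_j$ are in the pure state $\Psi$, so $R$ is independent of the other ports. Lemma A.4 gives $\langle g|Z|g\rangle=V\sum_jw_j\|g_j\|^2$. From
$$0=\langle\varphi|Z|\varphi\rangle=\langle g|Z|g\rangle+\langle g|Z|f\rangle+\langle f|Z|\varphi\rangle$$
we obtain
$$V\sum_jw_j\|g_j\|^2\le\sqrt\varepsilon\,\bigl(\|Z\varphi\|+\|(I-\Pi)Zg\|\bigr).\tag{9}$$

To bound the last term, split $Z=Z_0+Z_1$, where $Z_1=\sum_jw_j|j\rangle\langle j|\otimes H_j$. First,
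$$\|(I-\Pi)Z_1g\|^2=\bigl(\mathrm{Tr}(\rho H^2)-V^2\bigr)\sum_jw_j^2\|g_j\|^2\le b\ell .$$
Next, on the branch $J=j$, the positive operator $\mathbb E_R(Z_0^2)$ acts only on ports other than $j$. It therefore commutes with $\Pi$, and
$$\|Z_0g\|^2=\langle g|\mathbb E_R(Z_0^2)|g\rangle\le\langle\varphi|\mathbb E_R(Z_0^2)|\varphi\rangle=\|Z_0'\varphi'\|^2 .$$
Here $\varphi'$ is $\varphi$ tensored with a purification of $\rho_R$ on a fresh register $R'$, and primed operators act on $R'$ in place of $R$. The orthogonality argument above gives $\|Z'\varphi'\|^2=VW$. Also $\|Z_1'\varphi'\|^2\le b\ell$. So $\|Z_0g\|\le\sqrt{VW}+\sqrt{b\ell}$, and (9) yields
$$V\sum_jw_j\|g_j\|^2\le\sqrt\varepsilon\,\bigl(\|Z\varphi\|+\sqrt{VW}+2\sqrt{b\ell}\bigr).\tag{10}$$

In the joint case take $w_i=1$. Then $W=n$, $\ell=1$ and $\|Z\varphi\|^2=nV$, which proves (6).

In the sequential case we have $u_1=1$, $u_{n+1}=0$ and $q_i=u_i-u_{i+1}$. Take
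$$w_i=\frac{2}{\sqrt{u_i+\eta}+\sqrt{u_{i+1}+\eta}}\le\frac1{\sqrt\eta}.$$
The sum $\sum_iw_iq_i$ telescopes to $2\sqrt{1+\eta}-2\sqrt\eta$. Also $w_i^2u_{i+1}\le1$. Hence
$$\sum_jw_j\|g_j\|^2\ge2-2\sqrt\eta-\varepsilon/\sqrt\eta,\qquad \ell\le1/\eta,\qquad W\le n+1/\eta .$$

It remains to bound (8). The operator $O=\mathbb E_M(H^2)-VI$ on $R$ has norm at most $b$, and $\langle g|N_iO|g\rangle=0$. So $|\langle\varphi|N_iO|\varphi\rangle|\le2b\sqrt{\varepsilon u_i}$. By Cauchy–Schwarz, $\sum_iw_i^2\sqrt{u_i}\le\sqrt{nW/\eta}$. Thus
$$\|Z\varphi\|^2\le(n+1/\eta)\bigl(V+2b\sqrt{\varepsilon/\eta}\bigr).$$
Substituting these bounds in (10) proves (7). ∎

By Theorem 1, both optimal errors tend to zero. So (6) gives $\liminf_n n\,e_n^{\rm joint}\ge V/4$. For fixed $\eta<1$, (7) gives $\liminf_n n\,e_n^{\rm seq}\ge(1-\sqrt\eta)^2V$. Letting $\eta\to0$ proves the lower bounds in Theorem 3.

### Upper bounds

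In this subsection, implied constants may depend on $\Psi$ and $\sigma$.

Let $C$ be the Hermitian operator on $M$ with $\sigma C+C\sigma=2\rho_M$. Put $\hat H=H+I_R\otimes C$, so that $\omega\hat H+\hat H\omega=2\rho$. By Fact A.2, there is an operator $X$ on $SL$ such that
$$X|\Omega\rangle=\tfrac12\hat H|\Omega\rangle.\tag{11}$$
For every $O$ on $RM$,
$$\langle\Omega|O(X+X^\dagger)|\Omega\rangle=\tfrac12\mathrm{Tr}\,\omega(O\hat H+\hat HO)=\mathrm{Tr}(\rho O)=\langle\Omega|OT|\Omega\rangle .$$
Hence $X=T/2+iG$ for a Hermitian $G$. Since $\mathbb E_M(\hat H)=I$, equation (11) also gives $\langle\sigma|X|\sigma\rangle=I/2$. So $\langle\sigma|G|\sigma\rangle=0$.

**Lemma D.2.** *There are memoryless sequential protocols with error at most $V/n+O(n^{-2}\log n)$.*

*Proof.* For small $h>0$, let Alice accept with the Kraus operator $\sqrt h\,K$ and reject with
$$B_h=e^{-ihG}\sqrt{I-hT}=I-hX+O(h^2).$$
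Then $\|B_h|\Omega\rangle\|^2=1-h$. By (11),
$$B_h|\Omega\rangle=|\Psi\rangle\otimes(I-\tfrac h2C)|\sigma\rangle-\tfrac h2H|\Omega\rangle+O(h^2).\tag{12}$$
Let $|\sigma_h\rangle$ be the normalization of $(I-\frac h2C)|\sigma\rangle$. Once the port is traced out, $\Lambda_h=\langle\sigma_h|B_h|\sigma\rangle$ is one of the Kraus operators of the rejection. Put $\mu_h=\langle\Psi|\Lambda_h|\Psi\rangle$.

Since $\mathbb E_R(H)=0$, the part of (12) orthogonal to $|\Psi\rangle|\sigma_h\rangle$ is $-\frac h2H|\Omega\rangle+O(h^2)$. Therefore
$$|\mu_h|^2=(1-h)\bigl(1-Vh^2/4+O(h^3)\bigr).\tag{13}$$
Since $\mathbb E_M(H)=0$ and $|\sigma_h\rangle=|\sigma\rangle+O(h)$, the part of $\Lambda_h|\Psi\rangle$ orthogonal to $|\Psi\rangle$ is $O(h^2)$. By Fact A.2,
$$\Lambda_h=\mu_h(I+\Delta_h),\qquad\|\Delta_h\|=O(h^2),\qquad\langle\Psi|\Delta_h|\Psi\rangle=0.\tag{14}$$

Fix a sufficiently large constant $r$. At step $j$, use $h_j=2/(t_j+1)$, where $t_j=n+r+1-j$. Then
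$$q_j:=h_j\prod_{i<j}(1-h_i)=\frac{2t_j}{t_1(t_1+1)},\qquad\sum_jq_j=1-O(n^{-2}),$$
$$\sum_{i<j}h_i^2\le\frac4{t_j}-\frac4{t_1},\qquad\sum_{i<j}h_i^3=O(t_j^{-2}).$$
In the expansion of $\langle\Psi|\prod_{i<j}(I+\Delta_{h_i})|\Psi\rangle$, the linear terms vanish by (14). So this number is $1+O(t_j^{-2})$. Keep only the Kraus operators $\Lambda_{h_i}$ at the rejections. By (13),
$$\langle\Psi|\Phi|\Psi\rangle\ge\sum_jh_j\,\bigl|\langle\Psi|\Lambda_{h_{j-1}}\cdots\Lambda_{h_1}|\Psi\rangle\bigr|^2\ge\sum_jq_j\Bigl(1-\frac V{t_j}+\frac V{t_1}-O(t_j^{-2})\Bigr).$$
The right side is $1-2V/n+V/n-O(n^{-2}\log n)$. ∎

**Lemma D.3.** $e_n^{\rm joint}\le V/4n+O(n^{-3/2})$.

*Proof.* Let $\bar T,\bar G,\bar X$ be the averages of $T_j,G_j,X_j$ over $j\in[n]$. Let $\xi=|\Psi\rangle|\sigma\rangle^{\otimes n}$. The map
$$\mathcal K=n^{-1/2}\sum_j|j\rangle_J\otimes K_j$$
satisfies $\mathcal K^\dagger\mathcal K=\bar T$. After adding an ancilla to its output, write $\mathcal K=U\sqrt{\bar T}$ with $U$ an isometry. Alice applies $Ue^{-i\bar G}$ and measures $J$.

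Put $\Theta=\bar T-I$ and $D=\bar X-I/2=\Theta/2+i\bar G$. Each of $\Theta,\bar G,D$ is an average of bounded operators that have mean zero over their own port. Any product of two of them maps $\xi$ to a vector of norm $O(1/n)$. Indeed, the squared norm is an average of $n^4$ bounded terms, and a term vanishes if some port occurs in it exactly once.

We use $|e^{-ix}-1+ix|\le x^2/2$ for real $x$. For $x\ge-1$ we use $|\sqrt{1+x}-1-x/2|\le x^2/2$ and $|\sqrt{1+x}-1|\le|x|$. These give
$$e^{-i\bar G}\xi=(I-i\bar G)\xi+O(1/n),\qquad\sqrt{\bar T}\,(I-D)\xi=(I+\Theta/2-D)\xi+O(1/n).$$
The two main terms are equal. By (11), the final vector is therefore within $O(1/n)$ of
$$\mathcal K(I-D)\xi=\Bigl(I-\frac1{2n}\sum_i(\hat H_i-I)\Bigr)\frac1{\sqrt n}\sum_j|j\rangle\,|\Psi\rangle_{RAM_j}\bigotimes_{i\ne j}|\sigma\rangle_{L_iM_i}.$$

Apply $I-\Pi$, with $\Pi$ as in Lemma D.1, and consider the normalized branch $J=j$. The scalar terms and the terms $C_i$ with $i\ne j$ are annihilated. The term $i=j$ contributes $O(1/n)$. The operators $H_i$ with $i\ne j$ produce pairwise orthogonal vectors, each of squared norm $V$. Hence the square root of the error is at most $\sqrt{(n-1)V}/2n+O(1/n)$. ∎

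This completes the proof of Theorem 3.

*Connection to previous work.* For teleportation, the joint half of Theorem 3 recovers the leading coefficient known from [CLM+21, Led22]. Those proofs use Schur–Weyl duality. The argument above needs no symmetry and applies to every $\Psi$ and $\sigma$.

## Appendix E: Port-based teleportation

*Proof of Theorem 4.* Here $E=\Phi^+$ is a projector, so the third Kraus operator in Appendix B vanishes. The protocol of Theorem 1 becomes (2), which proves part 1.

Next, $H=d^2\Phi^+-I$. Thus $\mathbb E_R(H^2)=\mathbb E_M(H^2)=(d^2-1)I$ and $\mathrm{Tr}(\rho H^2)=V^2$. So $b=V=d^2-1$. Inequalities (6) and (7) remain true when $\varepsilon$ is only an upper bound on the error. Take $\eta=\sqrt\varepsilon$ in (7) and divide by $\sqrt V$:
$$\sqrt V\,\bigl(1-\varepsilon^{1/4}-\tfrac12\varepsilon^{3/4}\bigr)\le\sqrt{(n\varepsilon+\sqrt\varepsilon)(1+2\varepsilon^{1/4})}+\varepsilon^{1/4}.$$
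Since $V\ge3$, part 2 follows.

For the upper bound in part 3, take $n=\lceil(d^2-1)/\varepsilon\rceil$. Step $j$ is implemented as follows.

1. Apply $\log d$ CNOT gates and $\log d$ Hadamard gates to map $|\Phi^+\rangle_{SL_j}$ to $|0\ldots0\rangle$.
2. Controlled on all these qubits being zero, rotate a flag qubit from $|0\rangle$ to $(1-c_j)|0\rangle+\sqrt{2c_j-c_j^2}\,|1\rangle$.
3. Undo the first operation and measure the flag.

A ladder of Toffoli gates performs the second operation with $O(\log d)$ gates and $O(\log d)$ reusable work qubits. The index $J$ is the first step at which the flag reads $1$, or $n$ if there is none. Later steps do not affect the state of $RM_J$, so the circuit may run to the end. Its size is $O(n\log d)$.

For the lower bound, take a circuit of size $s$ with error at most $\varepsilon\le1/4$. Call a port *covered* if the circuit acts on every qubit in Alice's half of it. The number $t$ of covered ports is at most $2s/\log d$.

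If $J$ is not covered, then one qubit of $M_J$ is maximally mixed and independent of $R$. The overlap with $\Phi^+$ is then at most $1/4$. So this event has probability at most $4\varepsilon/3$, and in particular $t\ge1$.

Let Alice name a fixed covered port whenever this event occurs, and let her simulate the uncovered ports locally. The result is a joint protocol with $t$ ports and error at most $\varepsilon'=4\varepsilon/3\le1/3$. By (6),
$$\tfrac23\sqrt V\le2\sqrt{\varepsilon'}\,(\sqrt t+1)\le4\sqrt{\varepsilon' t}.$$
Hence $t\ge V/48\varepsilon$, and $s\ge(d^2-1)\log d/(96\varepsilon)$. ∎
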